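\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thrm}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corol}{\textbf{Corollary}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\popt}{p^{(\mathrm{opt})}}

\begin{document}
\title{A Short Proof of the Time Complexity Bounds for Distributed
Stochastic Optimization in a Non-Stationary Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the approximate Drift-Plus-Penalty (DPP) algorithm of Bharath and Vaishali. It lets users who share only delayed feedback minimize a time average cost under time average constraints, when the states are independent but not identically distributed. Its high probability and almost sure guarantees were obtained through blocking, coupling, mixing coefficients and strong data processing inequalities. We give a proof that needs none of these. In the analysis, we replace the quadratic Lyapunov function by a Huber function. The drift is then bounded, and the Azuma--Hoeffding inequality for a single martingale controls both the cost and the constraints. The mixing term, the noisy channel assumption and the restriction on the delay all disappear. We make explicit two hypotheses that the original proof uses without stating them, and show by example that they cannot be omitted.
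\end{abstract}

\section{Introduction}
Many tasks in wireless networks, such as power control and sensor scheduling, ask for the smallest time average cost that keeps several other time averages within their budgets. The Drift-Plus-Penalty (DPP) method \cite{neelybook} keeps a virtual queue for each budget, and in every slot minimizes a queue-weighted sum of the cost and the penalties. Neely \cite{neelydist} adapted it to users who see only their own states and receive common feedback after $D$ slots, and bounded its expected performance for i.i.d.\ states.

Bharath and Vaishali \cite{BV} (see also \cite{BVconf}) allow the distribution of the state to be unknown and time varying. They propose an Approximate DPP (ADPP) algorithm, and their main result is a Probably Approximately Correct (PAC) bound for it \cite[Theorem 3]{BV}, from which they deduce almost sure guarantees \cite[Theorems 5 and 7]{BV}. They first bound expectations, and then couple blocks of the cost process with independent variables. This leaves a mixing coefficient, which they bound through strong data processing inequalities. That step requires the outcome distributions of different strategies to be within a factor $e^\kappa$ of each other, with $\kappa\max\{D,1\}<\log 3$ \cite[Assumption 4 and Theorems 4, 6]{BV}. We know of no other proof of these results.

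Martingale proofs are available for centralized DPP with i.i.d.\ states. Their obstacle is that the increments grow with the queues. Neely \cite{neelyas} overcomes it with moment bounds on the queues. Wei, Yu and Neely \cite{WYN} use a stopping time and a separate exponential tail bound; see also \cite{YNW}. The work closest to ours is \cite[Sec.~IV]{WYN}. There, for a \emph{single} constraint, the queue is truncated at a fixed level inside the martingale, and the truncated sum is analyzed between successive visits of the queue below that level. We borrow this idea of truncating in the analysis.

\subsection{Main Contribution of the Paper}
Our observation is that a queue \emph{vector} should be truncated radially. The truncated vector keeps its direction, so the decision of the algorithm still gives a negative drift along it. It is also the gradient of a smooth function, so the truncated sum telescopes. This leads to the following.
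\begin{enumerate}
\item We prove an explicit PAC bound with no mixing coefficient, for every delay and any number of constraints (Theorem~\ref{thm:main}). It rests on two short drift lemmas and the Azuma--Hoeffding inequality. The main theorem of \cite{BV} follows (Corollary~\ref{cor:pac}).
\item We obtain the almost sure guarantees without Assumption 4 of \cite{BV} and without any bound on $D$ (Theorem~\ref{thm:as}).
\item The proofs in \cite{BV} use two unstated hypotheses. They apply a Lipschitz condition on both sides of the origin, and they need the likelihood test to favor the right model on average. We state both, and show that the results are false without them.
\end{enumerate}
The smooth function is Huber's \cite{huber}. We write it as a maximum and use its monotonicity in the weight, as in Nesterov's dual averaging \cite{nesterov}. The linear program over pure strategies and the shift of the drift by $D$ slots come from \cite{neelydist}. The algorithm, the comparison with perturbed linear programs and the treatment of the likelihood test come from \cite{BV}. Everything we need is proved here, except the inequality in Appendix~\ref{app:azuma}.

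Sec.~\ref{sec:model} describes the problem, and Sec.~\ref{sec:results} gives the algorithm and the PAC bounds. Sec.~\ref{sec:drift} contains the drift lemmas and the almost sure result. The counterexamples are in Sec.~\ref{sec:examples}, and Sec.~\ref{sec:conclusion} closes the paper.

\textbf{Notation:} The Euclidean norm is $\norm{\cdot}$, the $\ell_1$ norm is $\norm{\cdot}_1$, and $[\cdot]^+$ is the componentwise positive part. Logarithms are natural.

\section{Motivation and Problem Statement}\label{sec:model}
A typical instance is the sensor network of \cite{neelydist,BV}. Each sensor decides from its own reading whether to spend power on a report. Simultaneous reports are partly redundant, so the sensors should coordinate, but their shared information is out of date. Here Assumption 4 of \cite{BV} fails as soon as both a silent strategy and a transmitting one can be selected. This is one reason to look for a proof that avoids it.

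In general, there are $N$ users with finite state and action sets. The state vectors $\omega(t)=(\omega_1(t),\dots,\omega_N(t))\in\Omega$, $t\ge0$, are independent, and $\omega(t)$ has distribution $\pi_t$. A policy is \emph{distributed} if the action of user $i$ has the form $a_i(t)=f_i(\omega_i(t),Y_c(t))$, where the common information $Y_c(t)$ is independent of $\omega(t)$. Slot $t$ produces the values $p_k(t)=p_k(a(t),\omega(t))$, with $k=0$ the cost and $k=1,\dots,K$ the penalties. Put $\bar p_k(t)\triangleq\frac1t\sum_{\tau=0}^{t-1}p_k(\tau)$. The problem, over distributed policies, is
\[
\mathbf{P_0}:\quad \text{minimize }\ \limsup_{t\to\infty}\E\bar p_0(t)
\quad\text{subject to}\quad \limsup_{t\to\infty}\E\bar p_k(t)\le c_k,\quad k=1,\dots,K.
\]
We take it to be feasible, with value $\popt$.

\textbf{Assumption 1:} $\norm{\pi_t-\pi}_1\to0$ for some distribution $\pi$.

The users know a $\delta$-covering $\mathcal P_1,\dots,\mathcal P_M$, $M\ge2$, of the class of possible distributions. All we need is that the member $\mathcal P_{i^*}$ nearest to $\pi$ satisfies $d\triangleq\norm{\pi-\mathcal P_{i^*}}_1<\delta$.

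Let $\z(t)\triangleq(p_k(t)-c_k)_{k=1}^K$, where $p_k(t)=0$ for $t<0$. Let $b\triangleq\max_{k,a,\omega}\abs{p_k(a,\omega)}>0$ and $L\triangleq b\sqrt K+\norm{(c_1,\dots,c_K)}$. Then $\abs{\popt}\le b$, and $\norm{\z(t)}\le L$ under every policy.

\section{Algorithm and Main Results}\label{sec:results}
\subsection{Approximately Optimal LP}
A \emph{pure strategy} gives each user a map from its own state to an action. There are finitely many, denoted $\mathbf S^m$. For a distribution $\pi'$, let
\[
r^{(m)}_{k,\pi'}\triangleq\sum_{\omega}\pi'(\omega)\,p_k(\mathbf S^m(\omega),\omega),
\qquad r_k^{(m)}\triangleq r^{(m)}_{k,\mathcal P_{i^*}}.
\]
The error made by using $\mathcal P_{i^*}$ in slot $\tau$, and its limit, are
\begin{equation}\label{eq:chi}
\chi_\tau\triangleq\max_{k,m}\abs{r^{(m)}_{k,\pi_\tau}-r^{(m)}_k}\le b(\norm{\pi_\tau-\pi}_1+d),
\qquad \chi\triangleq\lim_{\tau\to\infty}\chi_\tau\le bd.
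\end{equation}
For real $x$, consider the following Linear Program (LP) over probability vectors $\theta$, with value $+\infty$ if it is infeasible:
\[
G(x)\triangleq\min\Big\{\sum_m\theta_mr_0^{(m)}:\ \sum_m\theta_mr_k^{(m)}\le c_k+x,\ k=1,\dots,K\Big\}.
\]
The function $G$ is convex and nonincreasing.

\textbf{Assumption 2:} $G(0)$ is finite, and there are $c>0$ and $x_0>\chi$ such that $\abs{G(x)-G(0)}\le c\abs{x}$ for all $x\ge-x_0$.

In \cite{BV}, $G$ is assumed Lipschitz ``around the origin,'' but the inequality is displayed only for nonnegative arguments. The proof \cite[Appendix E]{BV} then uses $G(-J)\le G(0)+cJ$ with $J=b(\norm{\pi_\tau-\pi}_1+d)$, for every $\tau$. By convexity, this gives our Assumption 2 with $x_0=J$ as soon as $\pi_\tau\neq\pi$ for a single $\tau$. For i.i.d.\ states, we ask for at most an arbitrarily small extra margin. Example 1 in Sec.~\ref{sec:examples} shows that the one-sided condition does not suffice.

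\begin{thrm}[cf.\ {\cite[Theorem 1]{BV}}]\label{thm:lp}
Under Assumptions 1 and 2, $G(0)\le\popt+(c+1)\chi$.
\end{thrm}
\emph{Proof:} See Appendix~\ref{app:lp}. $\blacksquare$

\subsection{Approximate DPP (ADPP) Algorithm}
Fix a delay $D\ge0$, window lengths $w_t\ge1$, and weights $0<V_{\min}\le V_0\le V_1\le\cdots$. The algorithm of \cite{BV} is the case $V_t\equiv V$. Let $W_t\triangleq\{t-D-w_t+1,\dots,t-D\}$.
\begin{itemize}
\item \textbf{Algorithm:} Start from $\Q(0)=\mathbf 0\in\mathbb R^K$, and do the following in slot $t$.
\begin{itemize}
\item \textbf{Step 1:} Pick $j_t$ maximizing $\sum_{s\in W_t}\log\mathcal P_j(\omega(s))$. If $W_t$ contains a negative slot, guess $j_t$.
\item \textbf{Step 2:} Play the strategy $m_t$ that minimizes $V_tr^{(m)}_{0,\mathcal P_{j_t}}+\sum_{k=1}^KQ_k(t)r^{(m)}_{k,\mathcal P_{j_t}}$, with any fixed rule for ties.
\item \textbf{Step 3:} Set $\Q(t+1)=[\Q(t)+\z(t-D)]^+$.
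\end{itemize}
\end{itemize}
Let $\mathcal E_{[n,t)}$ be the event that $j_\tau\ne i^*$ for some $n\le\tau<t$. The cost in slot $\tau$ will be compared with
\[
\mu_\tau\triangleq\popt+(c+1)(\chi+\chi_\tau)+\frac{(1+2D)B_\tau}{V_\tau},
\qquad
B_\tau\triangleq\max_m\frac12\sum_\omega\pi_\tau(\omega)\sum_{k=1}^K\big(p_k(\mathbf S^m(\omega),\omega)-c_k\big)^2.
\]
Put $\eta\triangleq(x_0-\chi)/2$, and choose $\tau_0$ so that $\chi_\tau\le x_0-\eta$ for all $\tau\ge\tau_0$. Finally, define the constants
\[
h\triangleq\frac{(D+\frac12)L^2}{V_{\min}},\qquad
R\triangleq\frac{5b+h}{\eta},\qquad
\sigma\triangleq b+RL+h,\qquad
C_0\triangleq\frac{D^2L^2}{2V_{\min}}.
\]

\begin{thrm}\label{thm:main}
Let Assumptions 1 and 2 hold, and let $\tau_0\le n<t$ and $0<\gamma<1$. Each of the following holds with probability at least $1-\gamma-\Pr\{\mathcal E_{[n,t)}\}$.
\begin{enumerate}
\item The cost satisfies
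\begin{equation}\label{eq:cost}
\bar p_0(t)\le\frac1t\sum_{\tau=0}^{t-1}\mu_\tau+\frac{2C_0+2\sigma n}{t}+\sigma\sqrt{\frac{2\log(1/\gamma)}{t}}.
\end{equation}
\item Provided $t\ge2\sigma n/b$, the penalties satisfy
\begin{equation}\label{eq:pen}
\max_{1\le k\le K}\big(\bar p_k(t)-c_k\big)\le\frac1t\left[\frac32RV_t+(D+1)L+\frac{C_0}{R}+\frac{\sigma^2}{bR}\log\frac t\gamma\right].
\end{equation}
\end{enumerate}
\end{thrm}
\emph{Proof:} See Appendix~\ref{app:main}, which uses the two lemmas of Sec.~\ref{sec:drift}. $\blacksquare$

Step 1 enters only through $\Pr\{\mathcal E_{[n,t)}\}$. To bound this term, we use the third assumption of \cite{BV}.

\textbf{Assumption 3:} There are constants with $0<\beta_\delta<\mathcal P_j(\omega)<\alpha_\delta$ for all $j$ and $\omega$.

Let $\zeta\triangleq\log^2(\alpha_\delta/\beta_\delta)$. The margin by which the likelihood test favors $i^*$ is
\[
\mathcal D_\tau\triangleq\Big[\min_{j\ne i^*}\frac1{w_\tau}\sum_{s\in W_\tau}\E\log\frac{\mathcal P_{i^*}(\omega(s))}{\mathcal P_j(\omega(s))}\Big]^+,
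\]
with $\mathcal D_\tau\triangleq0$ if $W_\tau$ contains a negative slot. The positive part records a sign condition that the use of Hoeffding's inequality in \cite[Appendix D]{BV} takes for granted; see Example 2.

\begin{lemma}[cf.\ {\cite[Lemma 2]{BV}}]\label{lem:error}
Under Assumption 3, $\Pr\{j_\tau\ne i^*\}\le(M-1)\exp\{-w_\tau\mathcal D_\tau^2/(2\zeta)\}$.
\end{lemma}
\emph{Proof:} See Appendix~\ref{app:error}. $\blacksquare$

We now put the result in the form of \cite[Theorem 3]{BV}. For integers $0\le\alpha_t<t$ and any $\nu\ge0$, let
\begin{gather*}
\Delta\triangleq b(d+\nu),\qquad
\bar J_t\triangleq b\Big(\frac1t\sum_{\tau=0}^{t-1}\norm{\pi_\tau-\pi}_1+\delta\Big),\qquad
\bar H_t\triangleq\frac{1+2D}{t}\sum_{\tau=0}^{t-1}B_\tau,\\
\underline w_t\triangleq\min_{\alpha_t\le\tau\le t}w_\tau,\qquad
S_{t,\delta}\triangleq M\exp\Big\{-\frac{\underline w_t}{2\zeta}\min_{\alpha_t\le\tau\le t}\mathcal D_\tau^2\Big\}.
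\end{gather*}

\begin{corol}\label{cor:pac}
Let Assumptions 1--3 hold, with $V_t\equiv V$, $\alpha_t=o(t)$ and $\underline w_t=o(\sqrt t)$. For every $F>0$ there is a finite constant $C$ such that, for every $t\ge1$, each of the inequalities
\begin{align}
\bar p_0(t)&\le\popt+(c+1)(\Delta+\bar J_t)+\frac{\bar H_t+C/t}{V},\label{eq:pac0}\\
\max_{1\le k\le K}\big(\bar p_k(t)-c_k\big)&\le\sqrt{\frac{VF}{t}+\frac{C}{t^2}}\label{eq:pac1}
\end{align}
holds with probability at least $1-(t-\alpha_t)S_{t,\delta}$.
\end{corol}
\emph{Proof:} See Appendix~\ref{app:pac}. $\blacksquare$

Theorem 3 of \cite{BV} asserts \eqref{eq:pac0} and \eqref{eq:pac1}, for some finite $C$, with further nonnegative terms on the right. It does so only after a waiting time, and with a failure probability above $(t-\alpha_t)(\beta+S_{t,\delta})$, where $\beta\ge0$ is the mixing coefficient. The bound involving $S_{t,\delta}$ is derived there for $\alpha_t,w_t=O(\sqrt t)$, in which case $\underline w_t\le w_{\alpha_t}=O(t^{1/4})$. Corollary~\ref{cor:pac} therefore gives that theorem for every choice of its block lengths. Besides the two hypotheses already discussed, there are three differences in the constants.
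\begin{itemize}
\item We write $b$ where \cite{BV} uses $p_{\max,k}$ as a bound on $\abs{p_k}$.
\item The exponent of $S_{t,\delta}$ is printed in \cite{BV} with $2\zeta$, whereas Hoeffding's inequality gives $1/(2\zeta)$. For $\alpha_t=O(\sqrt t)$, $w_t=\Theta(\sqrt t)$ and $\liminf\mathcal D_\tau>0$, the corollary holds with the printed constant too (Appendix~\ref{app:pac}).
\item Our $C$ absorbs an initial range of $t$, so it is larger than the constant that arises in the proof in \cite{BV}. For explicit numbers one should use Theorem~\ref{thm:main}. It brings the last two terms of \eqref{eq:cost} below $\epsilon$ after $O((n+1)/\epsilon+\epsilon^{-2}\log(1/\gamma))$ slots. The explicit waiting time of \cite{BV} rests on a tail bound $\exp\{-\Omega(\epsilon^2v^2)\}$ for an average of $v$ independent terms, where McDiarmid's inequality gives only $\exp\{-\Omega(\epsilon^2v)\}$. Once this is corrected, that waiting time has order $u\epsilon^{-2}\log(u/\gamma)$ for blocks of length $u$.
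\end{itemize}

\section{Bound on the Drift}\label{sec:drift}
Our Lyapunov function is
\[
\Psi_\tau(q)\triangleq\max_{\norm\lambda\le R}\Big\{\lambda\cdot q-\frac{V_\tau}{2}\norm\lambda^2\Big\}
=\begin{cases}\norm q^2/(2V_\tau),&\norm q\le RV_\tau,\\ R\norm q-R^2V_\tau/2,&\norm q>RV_\tau.\end{cases}
\]
It is nonnegative, increasing in $\norm q$ and nonincreasing in $\tau$, and
\begin{equation}\label{eq:sandwich}
R\norm q-\frac{R^2V_\tau}2\le\Psi_\tau(q)\le\min\Big\{R\norm q,\ \frac{\norm q^2}{2V_\tau}\Big\}.
\end{equation}
Its gradient is the projection of $q/V_\tau$ onto the ball of radius $R$, and is therefore $(1/V_\tau)$-Lipschitz. Put $\lambda_\tau\triangleq\nabla\Psi_\tau(\Q(\tau))$, and call slot $\tau$ \emph{clipped} if $\norm{\Q(\tau)}>RV_\tau$. The whole proof concerns the variable
\[
X_\tau\triangleq p_0(\tau)+\lambda_\tau\cdot\z(\tau)+\frac{D+\frac12}{V_\tau}\norm{\z(\tau)}^2,
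\]
which satisfies $\abs{X_\tau}\le\sigma$ however long the queues are.

\subsection{Bound Along a Sample Path}
\begin{lemma}\label{lem:path}
On every sample path, for all $0\le s\le t$,
\[
\Psi_t(\Q(t+D))\le\Psi_s(\Q(s+D))+C_0+\sum_{\tau=s}^{t-1}\big(X_\tau-p_0(\tau)\big).
\]
\end{lemma}
\emph{Proof:} Step 3 gives $\Q(\tau+1+D)=[\Q(\tau+D)+\z(\tau)]^+$ and $\norm{\Q(\tau+D)-\Q(\tau)}\le\sum_{i=1}^D\norm{\z(\tau-i)}$. Using the two monotonicity properties and then the Lipschitz gradient,
\begin{align*}
\Psi_{\tau+1}(\Q(\tau+1+D))&\le\Psi_\tau(\Q(\tau+D)+\z(\tau))\\
&\le\Psi_\tau(\Q(\tau+D))+\lambda_\tau\cdot\z(\tau)+\frac{\norm{\z(\tau)}}{V_\tau}\Big(\frac{\norm{\z(\tau)}}2+\sum_{i=1}^D\norm{\z(\tau-i)}\Big).
\end{align*}
By $2xy\le x^2+y^2$, the last term is at most $\big((D+1)\norm{\z(\tau)}^2+\sum_{i=1}^D\norm{\z(\tau-i)}^2\big)/(2V_\tau)$. Now sum over $s\le\tau<t$. Since the weights are nondecreasing, each $\norm{\z(\tau)}^2$ with $\tau\ge s$ collects a coefficient of at most $(2D+1)/(2V_\tau)$. There are at most $D^2$ terms with $\tau-i<s$, and they total at most $C_0$. $\blacksquare$

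\subsection{Bound on the Conditional Mean}
Let $\mathcal F_\tau$ be the history before slot $\tau$. It determines $\Q(\tau)$ and is independent of $\omega(\tau)$. Let $m^*_\tau$ be the strategy that Step 2 would choose from the actual queue $\Q(\tau)$ if $j_\tau$ were $i^*$. Let $X^*_\tau$ be the value that $X_\tau$ takes if $m^*_\tau$ is played in slot $\tau$. Then $m_\tau^*$ is $\mathcal F_\tau$-measurable, $\abs{X_\tau^*}\le\sigma$, and $X_\tau=X^*_\tau$ whenever $j_\tau=i^*$. In this way we never have to condition on the success of Step 1.

\begin{lemma}\label{lem:mean}
Under Assumptions 1 and 2, $\E[X^*_\tau\mid\mathcal F_\tau]\le\mu_\tau$ for all $\tau\ge\tau_0$. If in addition slot $\tau$ is clipped, then $\E[X^*_\tau\mid\mathcal F_\tau]\le-2b$.
\end{lemma}
\emph{Proof:} Write $m=m_\tau^*$, $q=\Q(\tau)/V_\tau\ge0$ and $g=(r^{(m)}_{k,\pi_\tau}-c_k)_{k=1}^K$. Then
\begin{equation}\label{eq:mean}
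\E[X^*_\tau\mid\mathcal F_\tau]\le r^{(m)}_{0,\pi_\tau}+\lambda_\tau\cdot g+\frac{(1+2D)B_\tau}{V_\tau},
\end{equation}
and the last term is at most $h$. Let $0\le x\le x_0$. The strategy $m$ minimizes $r_0^{(m)}+\sum_kq_k(r_k^{(m)}-c_k)$, so it does at least as well as the mixture attaining $G(-x)$. That mixture has value at most $G(-x)-x\norm q_1$. By \eqref{eq:chi},
\begin{equation}\label{eq:key}
r_0^{(m)}+q\cdot g\le G(-x)-(x-\chi_\tau)\norm q_1.
\end{equation}

If the slot is not clipped, then $\lambda_\tau=q$. Take $x=\chi_\tau$ in \eqref{eq:key}. By Assumption 2 and Theorem~\ref{thm:lp}, the first two terms on the right of \eqref{eq:mean} total at most
\[
G(-\chi_\tau)+\chi_\tau\le G(0)+(c+1)\chi_\tau\le\popt+(c+1)(\chi+\chi_\tau).
\]

If the slot is clipped, take $x=x_0$ to get $q\cdot g\le2b-\eta\norm q$. Multiplying by $R/\norm q<1$ gives $\lambda_\tau\cdot g\le2b-\eta R=-3b-h$. So the right side of \eqref{eq:mean} is at most $-2b$, which is less than $\mu_\tau$. $\blacksquare$

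\subsection{Almost Sure Convergence}
Let $B\triangleq\lim B_\tau$ and $V_\infty\triangleq\lim V_t\in(0,\infty]$.

\begin{thrm}\label{thm:as}
Let Assumptions 1--3 hold, and suppose that $\liminf\mathcal D_\tau>0$, $w_t/\log t\to\infty$ and $V_t=o(t)$. Then for every $D\ge0$, almost surely,
\[
\limsup_{t\to\infty}\bar p_0(t)\le\popt+2(c+1)\chi+\frac{(1+2D)B}{V_\infty},
\qquad
\limsup_{t\to\infty}\bar p_k(t)\le c_k,\quad k=1,\dots,K.
\]
The same holds if, for each $t$, the averages $\bar p_k(t)$ come from a separate run with the constant weight $V_t$.
\end{thrm}
\emph{Proof:} See Appendix~\ref{app:as}. $\blacksquare$

Take $w_t$ and $V_t$ of order $\sqrt t$. Since $2\chi\le b(d+\delta)$, we obtain \cite[Theorems 5 and 7]{BV}, whether the weight there is read as growing within one run or as tuned to the horizon. The limits in \cite{BV} are understood as upper limits, which is what the Borel--Cantelli argument there controls. For these windows, the margin condition says that $i^*$ is the unique maximizer of $\sum_\omega\pi(\omega)\log\mathcal P_j(\omega)$. This is automatic when $\pi$ belongs to the covering.

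\section{Counterexamples}\label{sec:examples}
Both examples satisfy Assumptions 1--3 as displayed in \cite{BV}. One user observes $\omega\in\{0,1\}$ and has no choice of action. The other observes nothing and picks $a\in\{0,1\}$. The states are i.i.d., $K=1$ and $w_t=\lceil\sqrt{t+1}\,\rceil$. The class of distributions consists of $\pi$ and the two members of the covering.

\textbf{Example 1 (one-sided Lipschitz condition):} Let $\pi=\mathrm{Ber}(0.6)$ and $\delta=0.3$, with covering $\{\mathrm{Ber}(0.5),\mathrm{Ber}(0.25)\}$. Let $p_0=1-a$, $p_1=a\omega+(1-a)/2$ and $c_1=1/2$. The action $a=0$ is feasible, the margin is eventually positive, and $G=0$ on $[0,\infty)$. Under either model, $a=1$ has the smaller cost and no larger penalty, so it is always played. The penalties are thus i.i.d., and $\bar p_1(t)\to0.6$ almost surely. No guarantee of the form $\bar p_1(t)\le c_1+o(1)$ holds.

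\textbf{Example 2 (margin of the wrong sign):} Let $\pi=\mathrm{Ber}(0.01)$ and $\delta=0.03$, with covering $\{\mathrm{Ber}(10^{-100}),\mathrm{Ber}(0.6)\}$. Let $p_0=\abs{a-\omega}$, $p_1=0$ and $c_1=1$. Our Assumption 2 holds with $c=1$. The first model is $\mathcal P_{i^*}$, but its expected log-likelihood is below $-2$, while that of the second is above $-1$. Almost surely, Step 1 eventually always picks the second model, and Step 2 plays $a=1$. Hence $\bar p_0(t)\to0.99$, whereas $\popt+(c+1)b(d+\delta)\le0.11$.

\section{Concluding Remarks}\label{sec:conclusion}
We have derived the PAC and almost sure guarantees of the ADPP algorithm from one martingale with bounded differences. The dependence that the queues create across time never has to be measured. Because the Lyapunov function has a bounded gradient, each early or misjudged slot costs only a constant, and the delay affects only the constants.

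\appendices
\section{Azuma--Hoeffding Inequality}\label{app:azuma}
\begin{thrm}[\cite{hoeffding,azuma}; see {\cite[Lemma A.7]{CBL}}]\label{thm:azuma}
Let $(\mathcal G_i)$ be a filtration, and let $Y_i$ be $\mathcal G_{i+1}$-measurable with $\abs{Y_i}\le\rho$, for $i=0,\dots,l-1$. Then for all $y>0$,
\[
\Pr\Big\{\sum_{i=0}^{l-1}\big(Y_i-\E[Y_i\mid\mathcal G_i]\big)\ge y\Big\}\le\exp\Big\{-\frac{y^2}{2l\rho^2}\Big\}.
\]
\end{thrm}

\section{Proof of Theorem \ref{thm:lp}}\label{app:lp}
Take any feasible distributed policy. The value of $Y_c(\tau)$ determines a pure strategy; let $\theta_m(\tau)$ be the probability that this is $\mathbf S^m$. Since $Y_c(\tau)$ is independent of $\omega(\tau)$,
\[
\E p_k(\tau)=\sum_m\theta_m(\tau)r^{(m)}_{k,\pi_\tau}\ge\sum_m\theta_m(\tau)r_k^{(m)}-\chi_\tau.
\]
Any limit point $\theta$ of $\frac1t\sum_{\tau<t}\theta(\tau)$ therefore satisfies $\sum_m\theta_mr_k^{(m)}\le\limsup_t\E\bar p_k(t)+\chi$ for $k=0,\dots,K$. Taking the infimum over policies gives $G(\chi)\le\popt+\chi$. Assumption 2 gives $G(0)\le G(\chi)+c\chi$. $\blacksquare$

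\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Let $\xi_\tau\triangleq X_\tau^*-\E[X_\tau^*\mid\mathcal F_\tau]$ for $\tau\ge n$, and $\xi_\tau\triangleq0$ for $\tau<n$. By Theorem~\ref{thm:azuma}, for fixed $s<t$ and $\ell>0$, the inequality
\begin{equation}\label{eq:noise}
\sum_{\tau=s}^{t-1}\xi_\tau\le\sigma\sqrt{2(t-s)\ell}
\end{equation}
fails with probability at most $e^{-\ell}$. The rest of the proof is deterministic. We work on a sample path outside $\mathcal E_{[n,t)}$, so that $X_\tau=X_\tau^*$ for $n\le\tau<t$.

\emph{Cost.} Suppose that \eqref{eq:noise} holds with $s=0$ and $\ell=\log(1/\gamma)$. By \eqref{eq:sandwich} and $\norm{\Q(D)}\le DL$, we have $\Psi_0(\Q(D))\le C_0$. Since $\Psi_t\ge0$, Lemma~\ref{lem:path} with $s=0$ gives
\[
t\,\bar p_0(t)\le2C_0+\sum_{\tau=0}^{t-1}X_\tau.
\]
For $\tau\ge n$, Lemma~\ref{lem:mean} gives $X_\tau\le\mu_\tau+\xi_\tau$. For $\tau<n$, we have $X_\tau\le\sigma\le\mu_\tau+2\sigma$, because $\mu_\tau\ge-b$. Summing proves \eqref{eq:cost}.

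\emph{Penalties.} Suppose that \eqref{eq:noise} holds with $\ell=\log(t/\gamma)$ for all $0\le s<t$. By the union bound, this fails with probability at most $\gamma$. As is usual for queues, we look back to the last time the queue was short. Let $s-1$ be the last unclipped slot before $t$, which exists because $\Q(0)=\mathbf0$. Then
\begin{equation}\label{eq:start}
\norm{\Q(s+D)}\le RV_t+(D+1)L.
\end{equation}
All $l\triangleq t-s\ge0$ slots in $[s,t)$ are clipped. For those with $\tau\ge n$, Lemma~\ref{lem:mean} gives $X_\tau-p_0(\tau)\le-b+\xi_\tau$. For those with $\tau<n$, we have $X_\tau-p_0(\tau)\le RL+h=-b+\sigma$, and their number is $[n-s]^+\le ln/t\le lb/(2\sigma)$. Hence
\[
\sum_{\tau=s}^{t-1}\big(X_\tau-p_0(\tau)\big)\le-\frac{bl}2+\sigma\sqrt{2l\ell}\le\frac{\sigma^2\ell}{b},
\]
where the last step maximizes a quadratic in $\sqrt l$. Lemma~\ref{lem:path}, \eqref{eq:sandwich} and \eqref{eq:start} now give
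\[
R\norm{\Q(t+D)}-\frac{R^2V_t}{2}\le R\big(RV_t+(D+1)L\big)+C_0+\frac{\sigma^2\ell}{b}.
\]
Finally, Step 3 implies $t(\bar p_k(t)-c_k)\le Q_k(t+D)-Q_k(D)\le\norm{\Q(t+D)}$ for every $k\ge1$. This proves \eqref{eq:pen}. $\blacksquare$

\section{Proof of Lemma \ref{lem:error}}\label{app:error}
The bound is trivial if $\mathcal D_\tau=0$, so let $\mathcal D_\tau>0$. If $j_\tau=j\ne i^*$, then $\sum_{s\in W_\tau}\log\big(\mathcal P_j(\omega(s))/\mathcal P_{i^*}(\omega(s))\big)\ge0$. The summands are independent and bounded by $\sqrt\zeta$ in absolute value, and the sum has mean at most $-w_\tau\mathcal D_\tau$. Apply Theorem~\ref{thm:azuma} with $y=w_\tau\mathcal D_\tau$, and add over the $M-1$ values of $j$. $\blacksquare$

\section{Proof of Corollary \ref{cor:pac}}\label{app:pac}
For large $t$, apply Theorem~\ref{thm:main} with $n=\max\{\alpha_t,\tau_0\}$ and $\gamma=\exp\{-\underline w_t/2\}$. Since $\mathcal D_\tau^2\le\zeta$, we have $\gamma\le S_{t,\delta}/M$. Lemma~\ref{lem:error} gives $\Pr\{\mathcal E_{[n,t)}\}\le(t-\alpha_t)(1-1/M)S_{t,\delta}$. So the failure probability is at most $(t-\alpha_t)S_{t,\delta}$.

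Here $n=o(t)$ and $\log(1/\gamma)=o(\sqrt t)$. Hence eventually $t\ge2\sigma n/b$, the bracket in \eqref{eq:pen} is $o(\sqrt t)$, and the last two terms of \eqref{eq:cost} tend to zero. Also, by \eqref{eq:chi},
\[
\frac1t\sum_{\tau=0}^{t-1}\mu_\tau\le\popt+(c+1)(\Delta+\bar J_t)+\frac{\bar H_t}V-(c+1)b(\delta-d),
\]
and $\delta>d$. Thus \eqref{eq:cost} and \eqref{eq:pen} imply \eqref{eq:pac0} and \eqref{eq:pac1} for all $t$ beyond some deterministic $t_1$. With $C=\max\{2bVt_1,L^2t_1^2\}$, both inequalities hold surely for $t\le t_1$. $\blacksquare$

Now suppose that $\alpha_t=O(\sqrt t)$, $w_t=\Theta(\sqrt t)$ and $\liminf\mathcal D_\tau>0$. Take instead $n=\lceil t^{3/4}\rceil$ and $\gamma=\exp\{-t^{1/3}\}$. The previous paragraph applies unchanged. By Lemma~\ref{lem:error}, the failure probability is at most $\gamma+tM\exp\{-\Omega(t^{3/8})\}$, which is eventually at most $2\gamma$. On the other hand, $S_{t,\delta}\ge\exp\{-O(t^{1/4})\}$ whatever constant multiplies its exponent. So in this setting the corollary also holds with the constant printed in \cite{BV}.

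\section{Proof of Theorem \ref{thm:as}}\label{app:as}
For large $t$, apply Theorem~\ref{thm:main} with $n=\lceil\sqrt t\,\rceil$ and $\gamma=t^{-2}$. The margins are eventually bounded away from zero, and $\min_{\tau\ge n}w_\tau/\log t\to\infty$. Lemma~\ref{lem:error} therefore gives $\Pr\{\mathcal E_{[n,t)}\}\le t^{-2}$ eventually. By the Borel--Cantelli lemma, almost surely \eqref{eq:cost} and \eqref{eq:pen} hold for all large $t$. Their right sides tend to $\popt+2(c+1)\chi+(1+2D)B/V_\infty$ and $0$, respectively. The constants $R$, $\sigma$ and $C_0$ depend on the weights only through $V_{\min}$, so the same argument covers a separate run for each $t$. $\blacksquare$

\end{document}
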